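# Chain-of-Thought Gradient Descent without Dynamic Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much dynamic masking saves when a transformer runs backpropagation through Chain-of-Thought (CoT). With a dynamic mask, one gradient step on an $N$-layer network takes $2N$ generated blocks (Chen et al., ICML 2026). We consider static masks, under which every step reads the same $k\ge2$ relative offsets. At fixed width and logarithmic precision, the optimal trace length is
$$\Theta_k\big(N^{1+1/(2^k-2)}\big).$$
The lower bound is unconditional and allows arbitrary computation at every step. The optimum is attained by doubly exponential offsets, and geometric offsets are polynomially worse for every $k\ge3$. We also show that $(1+o(1))\log_2\log_2N$ static offsets are necessary and sufficient for a trace of linear length.

## 1 Introduction

We show that about $\log_2\log_2N$ fixed attention offsets can replace dynamic masking in CoT gradient descent, and that no constant number can.

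Chen et al. (2026) simulate a gradient step by writing one block per layer on the way up the network and one on the way down. At step $t$, their mask retrieves the blocks
$$t-1\qquad\text{and}\qquad t-2\big((t-1)\bmod N\big)-1 .$$
Only two blocks are read, but the second lag runs through $N$ values. The mask therefore reverses the layer order on the transformer's behalf. The authors list the free availability of this mask as a limitation. We ask how long the trace must be if the lags cannot move.

The best bound we know of comes from general-purpose simulation. Li and Wang (2025) simulate a space-$s$ Turing machine with $k$ geometric offsets and slowdown $s^{O(1/k)}$. For backpropagation this gives length $N^{1+O(1/k)}\operatorname{polylog}N$. We know of no earlier superlinear lower bound for this task.

The true excess exponent decays exponentially in $k$.

| Offsets | Geometric mask $\{1,\gamma,\dots,\gamma^{k-1}\}$ | Best static mask |
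|---|---|---|
| $k=2$ | $\Omega(N^{3/2})$ | $\Theta(N^{3/2})$ |
| $k=3$ | $\Omega(N^{5/4})$ | $\Theta(N^{7/6})$ |
| $k=4$ | $\Omega(N^{7/6})$ | $\Theta(N^{15/14})$ |
| fixed $k$ | $\Omega(N^{1+1/(2k-2)})$ | $\Theta(N^{1+1/(2^k-2)})$ |

The reason is that the layers never need to be reversed. A whole interval of layers needs only one vector from the layers above it. An offset $a$ splits the trace into $a$ residue classes, and each class carries such a vector $a$ positions per hop. The offset thus supplies both speed $a$ and bandwidth $a$, so the next offset can be as large as $a^2$.

**Contributions.**

- **Static Constructions.** With $k$ offsets we obtain length $O(kN^{1+1/(2^k-2)})$. With $(1+o(1))\log_2\log_2N$ offsets we obtain length $O(N)$ (Section 3).
- **Matching Lower Bound.** No choice of offsets, encoding or positional information improves the exponent, even if the output times depend on the input (Theorem 4.1).
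- **Arbitrary Prompt Order.** For fixed $k$, a polynomial overhead remains however the weights are arranged in the prompt (Theorem 4.2).

**Related Work and Organization.** Section 2 defines the model. Sections 3 and 4 give the upper and lower bounds. Appendix A collects standard tools, Appendix B discusses earlier work, and Appendix C contains the proofs.

## 2 Preliminaries and Problem Setup

**Notations.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The width $d\ge3$ and step size $\eta\in(0,1]$ are fixed, and $N\ge2$. Implied constants depend only on $d$ and $\eta$, except that they may depend on $k$ when we say that $k$ is fixed.

**Gradient Step on an $N$-Layer Network.** An instance consists of $x,y\in\mathbb R^d$ and $W_1,\dots,W_N\in\mathbb R^{d\times d}$. The ReLU forward pass is
$$o_0=x,\qquad z_i=W_io_{i-1},\qquad D_i=\operatorname{diag}(\mathbf 1[z_i>0]),\qquad o_i=D_iz_i .$$
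Put $M_i=W_i^\top D_i$. For the loss $\frac12\|o_N-y\|^2$, backpropagation gives
$$\lambda_N=o_N-y,\qquad \lambda_{i-1}=M_i\lambda_i,\qquad W_i^+=W_i-\eta D_i\lambda_io_{i-1}^\top .\tag{1}$$
The update is discontinuous at the ReLU kinks, and products of the $M_i$ can explode. We ask for correctness only away from these two problems.

**Definition 2.1** (Regular Instance). An instance is *$\Gamma$-regular* if $\|x\|$, $\|y\|$, all $\|W_i\|$ and all $\|M_iM_{i+1}\cdots M_j\|$ are at most $\Gamma$, and every entry of every $z_i$ has absolute value at least $1/\Gamma$.

**Static Masking.**

**Definition 2.2** (Static-Mask CoT Scheme). A *scheme* has a length $T\ge N$, a block size $B$, and positive integer offsets $s_1<\dots<s_k$. It produces blocks
$$G_t=\Phi_t(I_t,G_{t-s_1},\dots,G_{t-s_k})\in\{0,1\}^B,\qquad t\in[T].$$
The maps $\Phi_t$ are arbitrary, and $G_t=0$ for $t\le0$. The prompt is $I_1=(x,y,W_1)$ and $I_t=W_t$ for $2\le t\le N$. Later inputs are empty.

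Step $t$ may *emit* pairs $(i,\widehat W)$ determined by $t$ and $G_t$. The scheme is *$(\Gamma,\varepsilon)$-correct* if, on every $\Gamma$-regular instance, every $i\in[N]$ is emitted and every emitted pair satisfies $\|\widehat W-W_i^+\|\le\varepsilon$.

**Remark 2.1** (Transformers Are Covered). Consider a deterministic finite-precision decoder of any depth whose attention uses only lag $0$ and lags $1=s_1<\dots<s_k$. Let $G_t$ contain the token produced at position $t$ and the keys and values of all layers there. This is a scheme, with $B$ the number of bits stored per position.

**Standing Convention.** We assume $\Gamma\ge2\sqrt d$ and $q:=\lfloor\eta/(6\sqrt d\,\varepsilon)\rfloor\ge2$. The *capacity*
$$w:=\max\{1,\,B/\log_2q\}$$
measures how many numbers of the target accuracy fit in one block.

## 3 Doubly Exponential Offsets Enable Near-Linear Backpropagation

We first solve the recursion for $\lambda_i$ in an auxiliary model, and then place the solution in a trace in two ways.

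**Definition 3.1** (Sweep Program). A *sweep program* fills an array of cells $(p,i)$, indexed by a row $p\ge0$ and a site $i$. Each cell stores $O(1)$ matrices and vectors. For $p\ge1$, cell $(p,i)$ is computed from cell $(p-1,i)$ and the cells $(p,i-s)$, where $s$ ranges over a fixed set of positive *strides*. Computing one row is a *sweep*.

**Lemma 3.1** (Backward Recursion by Forward Sweeps). *Let $r\ge2$ and $1=s_1<\dots<s_k=n$ be powers of two with $s_{h+1}\le r^2s_h^2$. In row $0$, let site $i\in[n]$ hold a record containing a matrix $M_i$, and let site $n$ also hold a vector $\lambda_n$. Define $\lambda_{i-1}=M_i\lambda_i$.*

*There is a program with these strides, $8n$ sites and $O(kr)$ sweeps that ends with record $i$ and $\lambda_i$ at site $\theta+i$ for all $i\in[n]$. The shift $\theta\in[n,7n]$ does not depend on the data.*

*Proof Sketch.* Let $a<b$ be consecutive strides, and suppose $\lambda$ is known at the multiples of $b$. In $r$ sweeps, the $a$ residue classes carry $ra$ vectors through each interval of length $b$. This gives $\lambda$ at spacing at most $ra$. Another $r$ sweeps refine the spacing to $a$. Appendix C.1 gives the proof. □

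**Theorem 3.1** (Upper Bound with $k$ Offsets). *For every $k\ge2$ there is a $(\Gamma,\varepsilon)$-correct scheme with at most $k$ offsets,*
$$B=O\big(\log(N\Gamma/\varepsilon)\big),\qquad T=O\big(kN^{1+1/(2^k-2)}\big).$$

*Proof Sketch.* Take $s_h\approx r^{2^h-2}$ and write the array into the trace row by row. Appendix C.2 gives the proof, including rounding errors. □

At $k\approx\log_2\log_2N$ this is $O(N\log\log N)$. A few more offsets remove the last factor.

**Theorem 3.2** (Linear Length). *For large $N$ there is a $(\Gamma,\varepsilon)$-correct scheme with $B=O(\log(N\Gamma/\varepsilon))$, $T=O(N)$, and at most $\log_2\log_2N+O(\sqrt{\log\log N})$ offsets.*

*Proof Sketch.* Multiply the $M_i$ in short chunks, apply Lemma 3.1 to the chunk products, and write the array column by column. The extra offsets reverse each chunk. Appendix C.3 gives the proof. □

**Remark 3.1** (One Transformer Layer Suffices). In both schemes the prompt blocks store the rounded input. Each later step performs $O(1)$ matrix operations, following an instruction that depends only on $t$.

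To implement this, mask head $h$ to lag $s_h$, so that it copies $G_{t-s_h}$, and supply the instruction as positional encoding. What remains is a single map on a finite set. A one-hidden-layer ReLU network computes it exactly, by projecting to a generic line and interpolating. We do not optimize the width of this network.

## 4 A Matching Lower Bound for Every Static Mask

**Theorem 4.1** (Lower Bound). *Every $(\Gamma,\varepsilon)$-correct scheme with $k\ge2$ offsets satisfies*
$$T\ \ge\ \frac{N}{514\,k^2w}\Big(\frac{N-1}{w}\Big)^{1/(2^k-2)} .$$
*If the offsets are $1,\gamma,\dots,\gamma^{k-1}$, the same inequality holds with exponent $1/(2k-2)$.*

*Proof Sketch.* Call $g\in\mathbb Z^k$ a *relation* if $\sum_hg_hs_h=0$. Let $A$ be of order $k^2wT/N$. An entropy argument shows that most weights are emitted within $A$ hops of where they entered.

Suppose we have found some relations, and the product of their norms is $\Delta$. If all short relations lie in their span, the trace locally has a potential that increases along the layers and never decreases along an attention edge. Then too few gradient signals can travel back by $A\Delta$ layers. So there is a new relation of norm $O(A^2\Delta)$.

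This yields $\Delta\mapsto O(A^2\Delta^2)$, the same recursion as in Lemma 3.1. After $k-1$ rounds, $\Delta$ bounds the largest offset, which must be at least $(N-1)/w$. Appendices C.4 and C.5 give the proof. □

**Corollary 4.1** (Optimal Length and Number of Offsets). *Take $\varepsilon=1/N$, $\Gamma=N$ and $B=C_0\lceil\log_2N\rceil$, with $C_0=C_0(d,\eta)$ sufficiently large. Let $T_k(N)$ be the least length of a correct scheme with at most $k$ offsets. There are constants $c,C>0$ such that, for all large $N$ and all $k\ge2$,*
$$c\,k^{-2}N^{1+1/(2^k-2)}\ \le\ T_k(N)\ \le\ C\,k\,N^{1+1/(2^k-2)} .$$
*Moreover, $(1+o(1))\log_2\log_2N$ offsets are necessary and sufficient for length $O(N)$.*

*Proof.* Here $w=O(1)$, and a scheme may be given unused offsets. Theorems 3.1 and 4.1 give the display, and Theorem 3.2 gives sufficiency. If $T_k(N)=O(N)$ and $k\le\log_2\log_2N$, then $N^{2^{-k}}=O(k^2)$. Hence $2^k=\Omega(\log N/\log\log\log N)$, which gives necessity. □

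One might hope to avoid the overhead by rearranging the prompt.

**Theorem 4.2** (Arbitrary Prompt Order). *Modify Definition 2.2 so that $W_i$ is supplied at step $u_i$, for any fixed distinct $u_1,\dots,u_N\in[T]$. Every $(\Gamma,\varepsilon)$-correct scheme with $k$ offsets satisfies*
$$T\ \ge\ \frac{N^{1+(k+4)^{-k}}}{514\,k^2w}.$$

*Proof Sketch.* Activations travel up the network and gradients travel down. In every arrangement, one of the two must often move against a potential. Appendix C.6 gives the proof. □

## 5 Discussion and Conclusion

For one gradient step, the two moving reads of Chen et al. (2026) are worth about $\log_2\log_2N$ fixed reads. They save a polynomial factor over every static mask of constant size, although the exponent of that factor roughly halves with each added offset.

**Connecting to Practice.** Geometric spacing is a common design for sparse attention (Li et al., 2019). Backpropagation is a task on which it is provably suboptimal. Lemma 3.1 uses only associativity, so the same offsets also serve other backward linear recurrences. Our claims are asymptotic, and we report no experiments.

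**Limitations and Future Work.** We treat deterministic schemes, fixed width, and one gradient step from the prompt. The optimal amortized cost of many steps is open, as is the exact exponent for the best prompt order. Our offsets and positional instructions depend on $N$. We do not address whether training finds these constructions.

## Impact Statement

This paper proves bounds for a model of computation. We foresee no direct societal risk.

# Appendix

## A Supplementary Theoretical Backgrounds

These three tools are standard in kind. We prove the forms we need. Write $s=(s_1,\dots,s_k)$.

**Lemma A.1** (Rounded Products). *Let $\Lambda\ge1$ bound the norm of every product of consecutive factors in $F_1\cdots F_m$. Evaluate the product along any binary tree, adding an error of norm at most $\xi$ at each node and leaf. If $2m\Lambda\xi\le1$, the final error is at most $4m\Lambda^2\xi$.*

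*Proof.* Expanding the computed value gives one term for each set of disjoint subtrees. In that term, each chosen subtree is replaced by the error at its root. The empty set gives the exact product. A set of size $l$ gives $l$ errors and at most $l+1$ runs of consecutive factors, so its term has norm at most $\Lambda(\Lambda\xi)^l$. The total error is at most $\Lambda((1+\Lambda\xi)^{2m}-1)\le4m\Lambda^2\xi$. □

**Lemma A.2** (Partition of the Trace). *For every integer $R\ge1$ there are maps $\chi:[T]\to\mathbb Z$ and $a:[T]\to\{0,\dots,R-1\}^k$ with $t=\chi(t)+\langle a(t),s\rangle$, such that the boundary*
$$X_R=\{t\in[T]:\ t+s_h\le T\text{ and }\chi(t+s_h)\ne\chi(t)\text{ for some }h\}$$
*has at most $2kT/R$ elements.*

*Proof.* Let $Q=\{\langle a,s\rangle:a\in\{0,\dots,R-1\}^k\}$. Order $[T]-Q$ uniformly at random. Let $\chi(t)$ be the first element of $t-Q$, and choose $a(t)$ accordingly.

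Every maximal progression of difference $s_h$ in $Q$ has at least $R$ terms. Hence $|Q\triangle(Q+s_h)|\le2|Q|/R$. If $\chi(t)\ne\chi(t+s_h)$, the first element of $(t-Q)\cup(t+s_h-Q)$ lies in only one of the two sets. This has probability at most $2/R$. So $\mathbb E|X_R|\le2kT/R$, and some order attains the bound. □

**Lemma A.3** (Small Nonnegative Functionals). *Let $g_1,\dots,g_m\in\mathbb Z^k$ be linearly independent, with $m\ge0$, span $V$, and $\Delta=\prod_l\|g_l\|_1$. The cone $V^\perp\cap\mathbb R^k_{\ge0}$ is generated by integer vectors with entries in $[0,\Delta]$.*

*Proof.* The cone is pointed and polyhedral, so its extreme rays generate it. Take an extreme ray with support $P$, and restrict the matrix with rows $g_l$ to the columns in $P$. Its kernel is one-dimensional, since otherwise the ray could be perturbed in two opposite directions inside the cone. Choose $|P|-1$ independent rows. By Cramer's rule, their signed maximal minors form a vector spanning the kernel. Each minor is bounded in absolute value by the product of the $\ell_1$ norms of its rows, hence by $\Delta$. □

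## B Related Work

**Sparse Attention and CoT.** The task and the dynamic mask are due to Chen et al. (2026). The closest upper bound for static masks is the simulation of Li and Wang (2025). For backpropagation, we reduce its excess exponent from $O(1/k)$ to the optimal $1/(2^k-2)$. Ding (2026) proves lower bounds for one forward pass of top-$k$ attention. Those bounds do not address trace length.

**Queue Machines.** A fixed offset acts as a queue of fixed length, a correspondence used by Li and Wang. Li, Longpré and Vitányi (1992) prove lower bounds for one queue. Hühne (1993) simulates $t$ steps of a multistorage machine with $k$ queues in time $O(t^{1+1/k})$, with a nearly matching lower bound for online simulation. Our scheme sees all weights before it must answer and may emit them in any order. That lower bound therefore does not apply.

**Backpropagation in Other Orders.** Wang, Bai and Pekhimenko (2020) express (1) as a scan in the sense of Blelloch (1990), and we start from this view. Krylov et al. (2026) recover gradients in forward order by inverting Jacobians, with checkpoints where inversion fails. Our hard instances contain singular layers, and our constructions use no inverses.

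**Techniques.** Doubly exponential group sizes appear in parallel maximum finding (Valiant, 1975). Lemma A.2 uses min-wise hashing (Broder, 1997), in the manner of the random partitions of Calinescu et al. (2001). Lemma C.1 adapts the acyclic-subgraph bound of index coding (Bar-Yossef et al., 2011). To our knowledge, the schedule of Lemma 3.1 and the induction on relations in Appendix C.5 are new.

## C Proofs of Main Text

### C.1 Proof of Lemma 3.1

In one sweep, values can travel along paths that step right by strides, provided $O(1)$ paths meet each site. In particular, one sweep can shift all records right by a stride. After each shift we renumber the sites so that record $i$ is again at site $i$.

An *$a$-interval* is a set $(u,u+a]\subseteq[n]$ with $a\mid u$. Let $\mathcal P(a)$ be the statement that every record in every $a$-interval $(u,u+a]$ holds $\lambda_{u+a}$. The goal is $\mathcal P(1)$.

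To obtain $\mathcal P(n)$, carry $\lambda_n$ to sites $n+1,\dots,2n$ with stride $1$, and shift the records by $n$.

Now let $a<b$ be consecutive strides and assume $\mathcal P(b)$. Put $c=\min\{ra,b\}$. Then $a\mid c\mid b$, $c/a\le r$ and $b/c\le ra$.

**Step 1: Form Interval Products.** Using stride $1$, compute $M_{u+1}\cdots M_{u+a}$ on each $a$-interval and carry it to the sites $(u+a,u+2a]$. Shift the records by $a$. Each record $i$ now holds the product $\overline M_i$ over its own $a$-interval.

**Step 2: Pass from $\mathcal P(b)$ to $\mathcal P(c)$.** In each $b$-interval $(v,v+b]$, give the $c$-intervals distinct labels $(f,l)\in[r]\times[a]$. Run $r$ sweeps. In sweep $f$, the interval $(u,u+c]$ with label $(f,l)$ uses the path
$$v+l,\quad v+l+a,\quad\dots,\quad u+b+l .$$
The path starts with the identity matrix. At each of its sites $i\in(u+c,v+b]$, it multiplies on the right by $\overline M_i$. At its last site in $(v,v+b]$, it then multiplies by $\lambda_{v+b}$, which is stored there.

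The path meets each $a$-interval of $(v,v+b]$ exactly once, so it now carries
$$M_{u+c+1}\cdots M_{v+b}\lambda_{v+b}=\lambda_{u+c}.$$
It leaves this vector at site $u+b+l$.

In a given sweep, paths from the same $b$-interval use different residues modulo $a$ and stay in $(v,v+2b]$. So at most two paths meet any site. The endpoints are distinct over all $r$ sweeps, because $u+b+l\in(u+b,u+b+c]$.

With one more sweep of stride $1$, carry each vector from its endpoint to all sites of $(u+b+a,\,u+b+a+c]$. This path stays in $(u+b,u+b+2c]$, so again at most two paths meet any site. Shifting the records by $b$ and then by $a$ gives $\mathcal P(c)$.

**Step 3: Pass from $\mathcal P(c)$ to $\mathcal P(a)$.** The last $a$-interval of each $c$-interval already holds the right vector. Run $c/a-1$ sweeps, each shifting the records by $a$. Record $i$ arrives at the site that record $i+a$ is leaving, so it can read that record.

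In sweep $l$, update the records in the $(l+1)$-st $a$-interval from the end of each $c$-interval. Such a record $i$ replaces its vector by $\overline M_{i+a}$ times the vector of record $i+a$. By induction on $l$, this gives $\mathcal P(a)$. Discard all temporary values.

**Step 4: Count Sweeps and Sites.** Each pair $(a,b)$ costs $O(r)$ sweeps and a shift of $a+b+c\le3b$. The strides are distinct powers of two, so the total shift satisfies $n\le\theta\le n+6n$. No path goes beyond the final position of record $n$. Hence $8n$ sites suffice. □

### C.2 Proof of Theorem 3.1

**Step 1: Choose the Offsets.** Let $n$ be the least power of two with $n\ge N$. Let $r\ge2$ be the least power of two with $r^{2^k-2}\ge n$, so $r=O(N^{1/(2^k-2)})$. Use the distinct values of $\min\{n,r^{2^h-2}\}$, $h\in[k]$, as both strides and offsets. They satisfy the hypothesis of Lemma 3.1.

**Step 2: Build the Program.** Row $0$ holds the prompt. The first sweep runs the forward pass with stride $1$ and carries $y$ along. It stores $(W_i,D_i,o_{i-1},M_i)$ in record $i$, sets $M_i=I$ for $N<i\le n$, and delivers $\lambda_n=\lambda_N$ to site $n$. Apply Lemma 3.1. A final sweep evaluates $W_i^+$ by (1) and emits it.

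**Step 3: Embed the Program.** Store cell $(p,i)$ in block $pn+i$. Its predecessors lie at lag $n$ or at a lag equal to a stride, and all of these are offsets. Each block holds at most eight cells. The length is $O(krn)$.

**Step 4: Control Rounding.** Use fixed-point arithmetic in which each rounding error has norm at most $\xi$. Put $\Lambda=2\Gamma^3$ and $\xi=c_0\varepsilon/(N^2\Lambda^5)$, for a small constant $c_0$.

We have $z_i=W_iM_{i-1}^\top\cdots M_1^\top x$, and all consecutive subproducts have norm at most $\Lambda$. If $D_1,\dots,D_{i-1}$ were computed correctly, Lemma A.1 bounds the error in $z_i$ by $O(N\Lambda^2\xi)<1/\Gamma$. So $D_i$ is also correct. By induction all $D_i$ are correct, and all $o_i$ and $\lambda_N$ have error at most $\xi'=O(N\Lambda^2\xi)$.

Every value computed in Lemma 3.1 is a product of consecutive factors of $M_1\cdots M_n\lambda_n$, evaluated along some tree. Since $\|\lambda_n\|\le2\Gamma^2$, these products have norm at most $\Lambda$. Lemma A.1 with $\xi'$ bounds their errors by $O(N^2\Lambda^4\xi)$.

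The error in $W_i^+$ is therefore $O(N^2\Lambda^5\xi)\le\varepsilon$. All stored numbers are $O(\Lambda^2)$, so $B=O(\log(N\Gamma/\varepsilon))$. □

### C.3 Proof of Theorem 3.2

**Step 1: Form Chunks.** Let $N'$ be the least power of two with $N'\ge N$, and pad with $M_i=I$. Put $k_0=\lceil\log_2(\log_2N'+2)\rceil$. For any power of two $n\in[2,N']$, Lemma 3.1 applies with $r=2$ and the strides $\min\{n,2^{2^h-2}\}$, $h\in[k_0]$. It uses at most $Ck_0$ rows, for an absolute constant $C$.

Let $\kappa\ge2$ be the least power of two with $K:=\kappa^2\ge Ck_0$, and put $n=N'/K$. Using offsets $N'$ and $1$, run the forward pass so that record $i$ lies in block $N'+i$. At the same time, compute the chunk product $M_{K(j-1)+1}\cdots M_{Kj}$ in block $N'+Kj$, and $\lambda_{N'}$ in block $2N'$.

**Step 2: Process the Chunks.** Apply Lemma 3.1 to the $n$ chunk products, adding idle sweeps to reach exactly $K$ rows. Store cell $(p,j)$ in block $N'+Kj+p$. Each block receives at most one cell. The offsets needed are $1$ and $K$ times each stride, the largest being $N'$. At the end, $\lambda_{Kj}$ lies in block
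$$t_j=N'+K(\theta+j)+K-1 .$$

**Step 3: Reverse Each Chunk.** Consider record $K(j-1)+1+p$, where $p=\kappa p_1+p_0$ and $0\le p_0,p_1<\kappa$. Move it by three hops, of lengths
$$2\kappa-1-2p_0,\qquad\kappa(2\kappa-1-2p_1),\qquad K\theta+K-\kappa-2 .$$
Up to translation, the first hop reverses each run of $\kappa$ records, and the second reverses the order of the runs in each chunk. The third is a translation. So each hop puts at most one record in any block. Adding the lengths shows that the record lands in block $t_j+K-1-p$.

**Step 4: Finish.** Blocks $t_j,\dots,t_j+K-1$ now hold chunk $j$ in reverse order, and the first of them holds $\lambda_{Kj}$. Run (1) along them with offset $1$ and emit the results.

The length is $O(N)$, and each block holds $O(1)$ matrices. There are at most $k_0+2\kappa+2$ offsets, with $\kappa=O(\sqrt{k_0})$. The rounding analysis of Appendix C.2 applies unchanged. □

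### C.4 Hard Instances and Information Flow

This subsection serves both lower bounds. The matrix $W_i$ enters at step $u_i$, where $u_i=i$ for Theorem 4.1. Let $v_i$ be the first step that emits layer $i$. It may depend on the instance.

**Hard Instances.** Choose orthonormal vectors $e_1,e_2,e_3$ with $e_1=(1,\dots,1)^\top/\sqrt d$. Set $x=e_1$ and $y=0$. Given $J\subseteq[N]$, draw *parameters* $\alpha_i$ for $i\in[N]$ and $\beta_j$ for $j\in J$, independently and uniformly from
$$\{3\varepsilon l/\eta:\ l=0,\dots,q-1\}\subset\big[0,1/(2\sqrt d)\big].$$

The *backward family* is
$$W_i=e_1e_1^\top+\alpha_ie_3e_3^\top+\begin{cases}e_2e_2^\top,&i\notin J,\\ \beta_ie_1e_2^\top,&i\in J.\end{cases}$$
Here $z_i=o_i=e_1$ and $D_i=I$. If $j$ is the least element of $J$ with $j>i$, then $\lambda_i=e_1+\beta_je_2$, and so $e_2^\top W_i^+e_1=-\eta\beta_j$.

The *forward family* requires $N\notin J$. It replaces $\beta_ie_1e_2^\top$ by $\beta_ie_2e_1^\top$ and omits $e_2e_2^\top$ from $W_N$. Each $z_i$ is $e_1$ or some $e_1+\beta_je_2$, so its entries are at least $1/(2\sqrt d)$. Hence $D_i=I$, $o_N=e_1$, and every $\lambda_i=e_1$. If $j$ is the greatest element of $J$ with $j<i$, then $o_{i-1}=e_1+\beta_je_2$, and so $e_1^\top W_i^+e_2=-\eta\beta_j$.

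In both families $e_3^\top W_i^+e_3=\alpha_i$. Products of consecutive weights have the same form as a single weight and have norm at most $2$. Thus every instance is $\Gamma$-regular.

By the spacing of the parameter values, an $\varepsilon$-approximation of $W_i^+$ determines $\alpha_i$, and also the $\beta_j$ named above if it exists. We say that layer $i$ *reveals* these parameters.

**Potentials.** A *potential* is a fixed map $\psi$ from $[T]$ to a totally ordered set. Its *descent set* consists of all $t$ with $t+s_h\le T$ and $\psi(t+s_h)<\psi(t)$ for some $h$. A parameter entering at step $u$ is *early* for $\psi$ if a layer that reveals it is emitted at some step $v$ with $\psi(v)<\psi(u)$.

**Lemma C.1** (Information Flow). *Let $X$ be the descent set of $\psi$. In either family, the expected number of early parameters is at most $w|X|$.*

*Proof.* List the parameters as $\zeta_1,\dots,\zeta_m$, with entry steps $t_1,\dots,t_m$, so that $\psi(t_1)\le\dots\le\psi(t_m)$. Put $G_X=(G_t)_{t\in X}$ and $Y_l=(G_X,\zeta_1,\dots,\zeta_{l-1})$.

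We claim that $Y_l$ determines every $G_t$ with $\psi(t)<\psi(t_l)$. Use induction on $t$. The input at such a step involves only parameters listed before $\zeta_l$. Each predecessor $t-s_h\ge1$ either lies in $X$ or has $\psi(t-s_h)\le\psi(t)$. This proves the claim.

So $Y_l$ determines whether $\zeta_l$ is early, and determines $\zeta_l$ when it is. Its conditional entropy therefore satisfies
$$H(\zeta_l\mid Y_l)\le\big(1-\Pr[\zeta_l\text{ is early}]\big)\log_2q .$$
By the chain rule, the left sides sum to $H(\zeta_1,\dots,\zeta_m\mid G_X)\ge m\log_2q-B|X|$. Rearranging proves the lemma. □

**Most Weights Travel Few Hops.** Define
$$\rho=kwT/N,\qquad R_0=\lceil256\rho\rceil,\qquad A=kR_0 .$$
Since $\rho\ge1$, these definitions and Lemma A.2 give
$$2A\le514\,k^2wT/N,\qquad w|X_R|\le2\rho N/R .\tag{2}$$

Fix $(\chi_0,a_0)$ from Lemma A.2 with $R=R_0$. Call layer $i$ *near* if $\chi_0(v_i)=\chi_0(u_i)$, and *far* otherwise. If $i$ is far, then $\alpha_i$ is early for $\chi_0$ or for $-\chi_0$. Both descent sets lie in $X_{R_0}$. So for either family and every $J$,
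$$\mathbb E\,\#\{\text{far layers}\}\le2w|X_{R_0}|\le N/64 .\tag{3}$$
If $i$ is near, then $b_i:=a_0(v_i)-a_0(u_i)$ satisfies
$$v_i-u_i=\langle b_i,s\rangle,\qquad\|b_i\|_1<A .\tag{4}$$

### C.5 Proof of Theorem 4.1

Here $u_i=i$, and we use only the backward family. Recall that a relation is an integer vector orthogonal to $s$.

**Step 1: The Largest Offset Is Long.** Take $J=\{N\}$, so every layer $i<N$ reveals $\beta_N$. The potential $\psi(t)=t$ has no descents. By Lemma C.1, $v_i\ge N$ for all $i<N$ on every instance of this family.

Now take $\psi(t)=\mathbf 1[t<N]$. It has at most $s_k$ descents, and $\alpha_1,\dots,\alpha_{N-1}$ are always early. Therefore
$$s_k\ge(N-1)/w .\tag{5}$$

**Step 2: Consecutive Layers Are Few Hops Apart.** Take $J=[N]$, so layer $i<N$ reveals $\beta_{i+1}$. As in (3), the expected number of $i<N$ with $\chi_0(v_i)\ne\chi_0(i+1)$ is at most $N/64$. Since $N-1>N/32$, some instance has an $i<N$ with $\chi_0(i)=\chi_0(v_i)=\chi_0(i+1)$. The vector $g_0=a_0(i+1)-a_0(i)$ satisfies
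$$\langle g_0,s\rangle=1,\qquad\|g_0\|_1<A .$$

**Step 3: Find a New Relation.** Let $g_1,\dots,g_m$ be independent relations, with $m\ge0$, span $V$, and $\Delta=\prod_{l=1}^m\|g_l\|_1$. Put $n=A\Delta$.

*Claim. If $2n\le N$, some relation outside $V$ has $\ell_1$ norm at most $3An=3A^2\Delta$.*

Suppose not. The vector $s$ lies in the cone of Lemma A.3, and $\langle g_0,s\rangle>0$. So some integer generator $\phi\in V^\perp\cap[0,\Delta]^k$ has $\langle\phi,g_0\rangle\ge1$.

Take $(\chi,a)$ from Lemma A.2 with $R=R_0n$, so that $kR=An$. Put $f(t)=\langle\phi,a(t)\rangle$.

Let $\chi(t)=\chi(t')$ and $t'-t=\langle b,s\rangle$, where $b\in\mathbb Z^k$ and $\|b\|_1\le2An$. Then $a(t')-a(t)-b$ is a relation of norm at most $3An$. It lies in $V$, so
$$f(t')-f(t)=\langle\phi,b\rangle .\tag{6}$$
Taking $b$ to be a unit vector shows that $f(t+s_h)\ge f(t)$ whenever $\chi(t+s_h)=\chi(t)$. Hence the two potentials $\psi^\pm=(\pm\chi,f)$, ordered lexicographically, have descent sets inside $X_R$.

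Let $J$ be the set of multiples of $2n$ in $[N]$, so $|J|\ge N/(4n)$. Assign to $j\in J$ the $n$ layers $i$ with $n\le j-i<2n$. These layers reveal $\beta_j$, and different $j$ receive disjoint sets. By (3), the expected number of $j$ whose assigned layers are all far is at most $N/(64n)$.

Suppose $j$ has a near assigned layer $i$. Put $b=(j-i)g_0-b_i$. By (4),
$$j-v_i=\langle b,s\rangle,\qquad\|b\|_1\le2An,\qquad\langle\phi,b\rangle\ge n-\Delta\|b_i\|_1>0 .$$
If $\chi(v_i)=\chi(j)$, then (6) gives $f(v_i)<f(j)$. Otherwise one of $\pm\chi$ is smaller at $v_i$ than at $j$. In both cases $\beta_j$ is early for $\psi^+$ or $\psi^-$. Lemma C.1 and (2) give
$$\frac N{4n}-\frac N{64n}\ \le\ 2w|X_R|\ \le\ \frac{4\rho N}{R_0n}\ \le\ \frac N{64n}.$$
This contradiction proves the claim.

**Step 4: Iterate.** Start with no relations and apply the claim repeatedly. The products of norms satisfy $\Delta_0=1$ and $\Delta_{m+1}\le(2A)^2\Delta_m^2$. Thus
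$$\Delta_m\le(2A)^{2^{m+1}-2}.$$
If the hypothesis of the claim fails at some $m\le k-2$, then $N<2A\Delta_m\le(2A)^{2^k-2}$.

Otherwise we obtain $k-1$ independent relations, and the cone of Lemma A.3 is the ray through $s$. It has an integer generator $\phi=\mu s$ with entries at most $\Delta_{k-1}$. Here $\mu=\langle\phi,g_0\rangle$ is a positive integer, so $s_k\le\Delta_{k-1}\le(2A)^{2^k-2}$.

Using (5), both cases give $(N-1)/w\le(2A)^{2^k-2}$. The first assertion follows from (2).

**Step 5: Geometric Offsets.** If $s_h=\gamma^{h-1}$, the first nonzero coordinate of a nonzero relation is divisible by $\gamma$. The claim with $m=0$ then shows that $N<2A$ or $\gamma\le3A^2$. By (5), both cases give $(N-1)/w\le(2A)^{2k-2}$. Apply (2) again. □

### C.6 Proof of Theorem 4.2

Take independent relations with span $V$ and product of norms $\Delta$, as before. Put $n=2(2A\Delta)^k$ and $R=An$. We claim that if $n<N$, some relation outside $V$ has $\ell_1$ norm at most $4kR$. Suppose not.

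**Step 1: Compare Entry Steps.** The cone of Lemma A.3 contains the strictly positive vector $s$, so it spans $V^\perp$. Choose at most $k$ integer vectors $\phi_h\in[0,\Delta]^k$ that form a basis of $V^\perp$.

Call layers $i,j$ *linked* if $u_j-u_i=\langle b,s\rangle$ for some $b\in\mathbb Z^k$ with $\|b\|_1\le2kR$. Two such vectors $b$ differ by an element of $V$. So the integers $\pi_h(i,j)=\langle\phi_h,b\rangle$ are well defined and antisymmetric in $i,j$. They determine $u_j-u_i$, because $s\in V^\perp$.

Say that $i$ *trails* $j$ if the two are not linked, or if $\pi_h(i,j)\ge A\Delta$ for some $h$. For fixed $j$, at most $(2A\Delta)^k=n/2$ layers $i$ neither trail $j$ nor are trailed by it. This count includes $i=j$.

**Step 2: Choose the Family.** Take $\lfloor(N-1)/n\rfloor\ge N/(2n)$ disjoint intervals of $n$ layers in $[N-1]$. Each contains at least $n^2/4$ ordered pairs $(i,j)$ with $i$ trailing $j$. So each contains a layer $j$ trailed by at least $n/8$ layers of the interval that all lie on the same side of $j$. Assign those layers to $j$.

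Keep the intervals with the more common side, and let $J$ consist of their chosen layers. Then $|J|\ge N/(4n)$. Use the backward family if the assigned layers satisfy $i<j$, and the forward family otherwise. Every layer assigned to $j$ reveals $\beta_j$. By (3), the expected number of $j\in J$ with no near assigned layer is at most $N/(8n)$.

**Step 3: Apply the Information Bound.** Take $(\chi,a)$ from Lemma A.2 with this $R$, and put $f_h(t)=\langle\phi_h,a(t)\rangle$. The argument for (6), with $b$ a unit vector, shows that the at most $2k$ potentials $(\pm\chi,f_h)$ have descent sets inside $X_R$.

Let $i$ be near and assigned to $j$. If $\chi(v_i)=\chi(u_j)$, then the vector $b_i+a(u_j)-a(v_i)$ links $i$ and $j$. Since $i$ trails $j$, some $h$ has
$$f_h(u_j)-f_h(v_i)=\pi_h(i,j)-\langle\phi_h,b_i\rangle>0 .$$
If $\chi(v_i)\ne\chi(u_j)$, one of $\pm\chi$ is smaller at $v_i$. So $\beta_j$ is early for one of the potentials. Lemma C.1 and (2) give
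$$\frac N{8n}\le2kw|X_R|\le\frac{4k\rho N}{An}\le\frac N{64n},$$
a contradiction. This proves the claim.

**Step 4: Iterate.** Since $4kR\le(2A\Delta)^{k+3}$, each new relation raises $2A\Delta$ to at most its $(k+4)$-th power. There are at most $k-1$ independent relations, so the hypothesis $n<N$ fails after some $m\le k-1$ rounds. At that point
$$N\le2(2A\Delta_m)^k\le(2A)^{(k+4)^k}.$$
The theorem follows from (2). □
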